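# The Exact Recovery Threshold of SoMAN Minimization for Wideband Multi-Antenna Dual-Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-antenna dual-blind deconvolution (DBD), a receiver with $N_R$ antennas observes $P$ pulses on $M$ subcarriers. It must separate $L$ radar targets from $Q$ communications paths, whose unknown waveforms lie in $J$-dimensional subspaces. Jacome et al. proposed minimizing a sum of multivariate atomic norms (SoMAN) and stated a sufficient sample size governed by $\max(L,Q)$. We determine the exact limit of this method in a wideband regime. The data are noiseless, the bases have independent bounded or Gaussian entries, the delays of each emitter are many resolution cells apart, and $J,M\to\infty$ with $L,Q,P,N_R$ fixed.

For every configuration of Doppler frequencies and directions, SoMAN has a sharp threshold in the rate $J/M$, given by a matrix program of order $PN_R$. For messages of equal energy, recovery asymptotically requires $M\ge 2J$ and $MPN_R\ge 2J(L+PQ)$, and scenes forming tight frames attain the second bound. With equal energies, one common direction and one common target Doppler, the threshold is $M=2\kappa J$, where $\kappa\ge L$ is the least solution of $\sqrt{\kappa-L}+(P-1)\sqrt\kappa\ge P\sqrt Q$. This number equals $L+Q$ for one pulse and tends to $\max(L,Q)$ for many pulses.

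## 1. Introduction

A passive receiver in a shared band may hear a radar and a communications link together while knowing neither waveform and neither channel. Vargas et al. [2] formulated the recovery of all four as DBD and introduced SoMAN minimization for it. Jacome et al. [1] extended the method to antenna arrays. Their main theorem states that $MPN_R$ of order $J\max(L,Q)$, times three logarithms, is sufficient for recovery.

Both papers emphasize that the maximum of $L$ and $Q$ appears instead of the sum. These two quantities differ by a factor of at most two, so a bound with an unspecified constant cannot distinguish them. A bound on the product $MPN_R$ also does not say how far antennas and pulses can replace subcarriers. An exact threshold answers both questions.

The closest guarantees concern blind super-resolution by atomic norms [3, 4], vectorized Hankel lifting [5], and off-the-grid demixing [6]. They are sufficient conditions with unspecified constants and logarithmic factors. For a fixed array and a fixed number of pulses, they and [1, 2] cover only vanishing rates $J/M$. Exact thresholds are known for convex recovery with a dense Gaussian measurement matrix [7], and there a factor of two arises for long sparse blocks [8, 9]. That theory does not apply to DBD, where one random basis is reused at every delay and on every antenna. To our knowledge, no exact threshold has been published for DBD.

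In this paper, we find the threshold under the wideband assumptions (A1)–(A4) of Section 2. Our main contributions, all under these assumptions, are:

**1) Matching lower and upper bounds for every scene.** We define a critical rate $\rho^\star$ by a matrix program whose size does not depend on $M$ or $J$. Below $\rho^\star$, SoMAN recovers the scene exactly. Above it, a wrong scene is cheaper by a constant factor. We need no separation in Doppler or direction and no randomness in the waveform coefficients.

**2) A limit for all weights.** For equal-energy messages, no weighting of the two norms gives a rate above $\frac12\min\{1,PN_R/(L+PQ)\}$. The weights of [1] attain this value on tight frames.

**3) A square-root law between the sum and the maximum.** For the weights of [1] and equal-energy messages, we solve the program in closed form when the directions and target Dopplers lie on Fourier grids. The answer can be strictly worse than the dimension count behind item 2.

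**4) Steering vector errors.** These closed-form thresholds persist under arbitrary unknown antenna phase errors when the atoms are enlarged to allow them.

We use dual certificates in the tradition of [10]. The probabilistic input is the comparison of random matrices with free operators in [11, 12]. Splitting free operators into creation and annihilation parts is classical; see [13, 15]. The correction term in our certificate is analogous to the Onsager term of message passing [9], and the trace argument in Corollary 5 resembles the user-capacity bound of [14]. The new step is the reduction of the whole certificate problem, in both directions, to one finite program.

Section 2 gives the model and Section 3 the main theorem. Section 4 evaluates the threshold and treats steering vector errors. Section 5 proves the main theorem. Section 6 gives an example, and Section 7 concludes.

We write $A^H$ for the adjoint of a matrix, $A^*$ for that of an operator, $A^+$ for the pseudoinverse, and $\mathbf e_p$ for a canonical vector. We put $\langle A,B\rangle_{\mathbb R}=\operatorname{Re}\operatorname{Tr}(B^HA)$. Linear maps carry the operator norm, and matrix unknowns carry the Frobenius norm. Distances between delays are taken modulo one.

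## 2. System Model

### 2.1 Overlaid multi-antenna receiver

Let $M=2N+1$ and $K=PN_R$. The radar waveform is $T_0u$ and the $p$-th message is $T_pv_p$, where $T_0,\dots,T_P\in\mathbb C^{M\times J}$ are known. After normalization, the samples of [1] form the matrix $Y\in\mathbb C^{M\times K}$ with entries

$$
[Y]_{n,(p,m)}=\frac1{\sqrt{MK}}\Big(\sum_{\ell=1}^L\alpha_\ell[T_0u]_n\,\mathrm e^{-\mathrm j2\pi(n\tau_\ell+p\nu_\ell+m\beta_\ell)}+\sum_{q=1}^Q\alpha'_q[T_pv_p]_n\,\mathrm e^{-\mathrm j2\pi(n\tau'_q+p\nu'_q+m\beta'_q)}\Big),
$$

where $|n|\le N$, $1\le p\le P$ and $1\le m\le N_R$.

### 2.2 Echoes and streams

Define

$$
\phi(\tau)=M^{-1/2}(\mathrm e^{-\mathrm j2\pi n\tau})_{|n|\le N},\qquad \psi_k(\theta)=k^{-1/2}(\mathrm e^{\mathrm j2\pi m\theta})_{m=1}^k,\qquad X_p(\tau)=\operatorname{diag}(\phi(\tau))\,T_p .
$$

Table 1 describes the two emitters $e\in\{\mathrm r,\mathrm c\}$ in a common notation.

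**Table 1.** Glossary for the two emitters.

| | Radar | Communications |
|---|---|---|
| Basis indices $\mathcal P_e$ | $\{0\}$ | $\{1,\dots,P\}$ |
| Isometries $E_p$ into $\mathbb C^K$ | $I_K$ | $\mathbf e_p\otimes I_{N_R}$ |
| Standard steering set $\mathcal M_e$ | all $\psi_P(\nu)\otimes\psi_{N_R}(\beta)$ | all $\psi_{N_R}(\beta)$ |
| Standard weight $\lambda_e$ | $1$ | $\sqrt P$ |
| True coefficients $x_p$ | $\alpha_\ell u$ | $P^{-1/2}\alpha'_q\mathrm e^{-\mathrm j2\pi p\nu'_q}v_p$ |

An *echo* with delay $\tau$, steering vector $b\in\mathcal M_e$ and coefficients $x=(x_p)_{p\in\mathcal P_e}$ is

$$
\mathcal Y_e(\tau,b,x)=\sum_{p\in\mathcal P_e}X_p(\tau)\,x_p\,(E_pb)^H .
$$

Then $Y=\sum_s\mathcal Y_{e_s}(\tau_s,b_s,x_s)$, where $s$ runs over the $L+Q$ scatterers.

A *stream* is a pair $i=(s,p)$ with $p\in\mathcal P_{e_s}$, so there are $L+PQ$ streams. Stream $i$ has delay $\tau_i=\tau_s$, coefficient block $x_i\in\mathbb C^J$ and unit *signature* $a_i=E_pb_s$. Put

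$$
X_i=X_p(\tau_s),\qquad u_i=x_i/\|x_i\|,\qquad \tilde\sigma_i=\lambda_{e_s}\|x_i\|/\|x_s\| .
$$

Whenever a scatterer $s$ is fixed, we write $e=e_s$ and $i=(s,p)$, and sums over $p$ run over $\mathcal P_e$.

**Remark 1.** The Doppler of a path is absorbed into its coefficients. A common Doppler shift of all paths can be cancelled by rephasing the messages, so no receiver can identify it. We therefore measure success by the recovery of the triples $(\tau_s,b_s,x_s)$.

### 2.3 Wideband regime

**(A1)** The numbers $L,Q,P,N_R\ge1$, the weights, the steering sets and the vectors $b_s$ are fixed. We let $M\to\infty$ with $J/M\to\rho\in(0,\infty)$.

**(A2)** Delays of distinct scatterers of the same emitter are at least $\Delta$ apart, and $M\Delta\to\infty$. Fixed distinct delays qualify.

**(A3)** The entries of $T_0,\dots,T_P$ are independent, with mean zero and variance one. Either they are all Gaussian, or their squared moduli are bounded by a constant $\mu$.

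**(A4)** The scene is deterministic, and each $\|x_i\|$ has a finite positive limit.

The bounded case of (A3) has the isotropy and incoherence properties used in [1]. Write $\sigma_i=\lim\tilde\sigma_i>0$, so that $\sum_p\sigma_i^2=\lambda_e^2$. The messages have *equal energy* if $\|v_p\|/\|v_{p'}\|\to1$ for all $p,p'$. With the standard weights, this means that every $\sigma_i=1$.

## 3. Recovery via SoMAN Minimization

Each atomic norm is the gauge of the convex hull of its atoms, so each atom carries its own coefficient vector. With the standard weights and steering sets, the program whose dual is treated in [1] is

$$
\text{minimize }\sum_k\lambda_{e_k}\|x_k\|\quad\text{over finite decompositions }Y=\sum_k\mathcal Y_{e_k}(\tau_k,b_k,x_k). \tag{1}
$$

In this section and Section 5 we allow any positive weights. We also allow any closed sets $\mathcal M_e$ of unit vectors that contain the true steering vectors, provided $\mathcal M_{\mathrm r}$ contains an orthonormal basis of $\mathbb C^K$. The standard sets qualify.

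SoMAN *succeeds* if the true decomposition is the only minimizer of (1). Here we disregard zero terms, the splitting of a term into positive multiples of itself, and the change $(b,x)\mapsto(\mathrm e^{\mathrm j\theta}b,\mathrm e^{\mathrm j\theta}x)$.

For $\Lambda\in\mathbb C^{M\times K}$, define the dual polynomials

$$
F_p(\tau)=X_p(\tau)^H\Lambda,\qquad H_e(\tau)=\sum_{p\in\mathcal P_e}E_p^HF_p(\tau)^HF_p(\tau)E_p .
$$

We have $\langle\Lambda,\mathcal Y_e(\tau,b,x)\rangle_{\mathbb R}=\operatorname{Re}\sum_px_p^HF_p(\tau)E_pb$. The echoes of unit cost form a compact symmetric set. By finite-dimensional duality, the value of (1) is therefore the attained maximum of $\langle\Lambda,Y\rangle_{\mathbb R}$ subject to

$$
b^HH_e(\tau)\,b\le\lambda_e^2\qquad\text{for all }e,\ \tau\text{ and }b\in\mathcal M_e. \tag{2}
$$

### 3.1 Performance analysis

The following certificate criterion is standard; compare [1, 4].

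**Proposition 2.** *Suppose that the true echoes are linearly independent and that some $\Lambda$ satisfies (2) and*

$$
X_i^H\Lambda a_i=\tilde\sigma_iu_i\qquad\text{for every stream }i. \tag{3}
$$

*Suppose also that equality in (2) holds only when $e=e_s$, $\tau=\tau_s$ and $b\in\mathbb Cb_s$ for some $s$. Then SoMAN succeeds.*

*Proof.* By (3), $\langle\Lambda,Y\rangle_{\mathbb R}$ equals the true cost. By (2) and the Cauchy–Schwarz inequality, every decomposition costs at least this much. Equality forces each nonzero term to be a positive multiple of a true term, up to the phase change above. Linear independence fixes the total multiples. ∎

**Definition 3 (Critical rate).** For $K\times K$ matrices $C\succeq0$ and $B_i$, and vectors $w_i\in\mathbb C^K$, put

$$
A_i=w_iw_i^H+B_i^HCB_i,\qquad C_e=\sum_{p\in\mathcal P_e}E_p^HCE_p,
$$

$$
\Gamma_s=\sum_pE_p^H\big(w_iw_i^H+(I-B_i)^HC(I-B_i)\big)E_p .
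$$

The *critical rate* $\rho^\star$ is the supremum of the numbers $\rho$ for which these variables can be chosen so that

- **(F1)** $w_i^Ha_i=\sigma_i$ and $B_ia_i=a_i$ for all $i$;
- **(F2)** $\rho\sum_iA_i\preceq C$;
- **(F3)** $b^HC_eb\le\lambda_e^2$ for both emitters and all $b\in\mathcal M_e$;
- **(F4)** $b^H\Gamma_sb\le\lambda_{e_s}^2$ for all $s$ and all $b\in\mathcal M_{e_s}$.

In the proof, $C_e$ is the limit of $H_e$ away from the true delays, and $\Gamma_s$ is its limit at $\tau_s$. For fixed $\rho$, the conditions are convex in $(C,w_i,G_i)$ with $G_i=CB_i$, because $G^HC^+G$ is jointly convex.

**Theorem 4.** *Assume (A1)–(A4).*

*(a) If $\rho>\rho^\star$, there is $\delta>0$ such that, with probability tending to one, the value of (1) is at most $1-\delta$ times the cost of the true decomposition.*

*(b) If $\rho<\rho^\star$, SoMAN succeeds with probability tending to one.*

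*Proof.* See Section 5. ∎

Part (a) also excludes a certificate from any semidefinite restriction of (2), such as the one solved in [1].

## 4. Explicit Thresholds and Steering Vector Errors

We use repeatedly the following consequence of (F1):

$$
a_i^HA_ia_i=\sigma_i^2+a_i^HCa_i. \tag{4}
$$

### 4.1 A limit for all weights

Let $P_{\rm eff}=\lim(\sum_p\|v_p\|)^2/\sum_p\|v_p\|^2$. It equals $P$ for equal energies.

**Corollary 5.** *(a) Suppose that the signatures of some $L'$ targets and $Q'$ paths, with $L'+Q'\ge1$, span a space of dimension $d$. Then, for all weights,*

$$
\rho^\star\le\frac{d}{2L'+(P+P_{\rm eff})Q'} .
$$

*In particular $\rho^\star\le1/2$. For equal energies, $\rho^\star\le PN_R/(2(L+PQ))$.*

*(b) For the standard weights and equal energies, $\rho^\star\ge1/(2\|\sum_ia_ia_i^H\|)$. If the signatures also form a tight frame, meaning that $\sum_ia_ia_i^H$ is a multiple of $I_K$, then $\rho^\star=PN_R/(2(L+PQ))$.*

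*Proof.* (a) Take a feasible point. Compress $C$ and the $A_i$ of the selected streams to the span, obtaining $\hat C$ and $\hat A_i$. Put $c_i=a_i^HCa_i$, which is positive by (F2) and (4).

The range of $\hat A_i$ lies in that of $\hat C$, so $\hat A_i\preceq\operatorname{Tr}(\hat C^+\hat A_i)\hat C$. By (F2) and (4),

$$
d\ge\rho\sum_i\operatorname{Tr}(\hat C^+\hat A_i)\ge\rho\sum_i\big(1+\sigma_i^2/c_i\big).
$$

For each scatterer, (F3) gives $\sum_pc_i\le\lambda_e^2$. Hence $\sum_p\sigma_i^2/c_i\ge(\sum_p\sigma_i)^2/\lambda_e^2$, which is $1$ for a target and $P_{\rm eff}$ for a path. The two special cases come from selecting one target and from selecting the whole scene.

(b) Take $C=I$, $w_i=a_i$ and $B_i=a_ia_i^H$. Then $A_i=2a_ia_i^H$ and $C_e=\Gamma_s=\lambda_e^2I$. For a tight frame, $\|\sum_ia_ia_i^H\|=(L+PQ)/K$. ∎

Suppose the Dopplers and directions are independent and uniform. By the law of large numbers, $\|\sum_ia_ia_i^H\|\sim(L+PQ)/K$ in probability as $L+Q\to\infty$ with $P,N_R$ fixed. For the standard weights and equal energies, $\rho^\star$ is then asymptotic to the upper bound.

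### 4.2 Between the sum and the maximum

**Theorem 6 (Square-root law).** *Take the standard weights and steering sets, and equal energies. Suppose that all directions lie on a grid $\beta_0+m/N_R$ and all target Dopplers on a grid $\nu_0+k/P$. Let beam $m$ contain $Q_m$ paths, and $L_{k,m}$ targets in Doppler bin $k$. Put*

$$
\kappa_m=\min\Big\{\kappa\ge\max_kL_{k,m}:\ \frac1P\sum_{k=1}^P\sqrt{\kappa-L_{k,m}}\ge\sqrt{Q_m}\Big\}.
$$

*Then $\rho^\star=1/(2\max_m\kappa_m)$.*

Only the true scene lies on a grid. Program (1) still searches the continuum.

*Proof.* Write $\rho=1/(2\kappa)$, so that (F2) reads $\sum_iA_i\preceq2\kappa C$. Fix a beam $m$ with steering vector $b$. Put $f_k=\psi_P(\nu_0+k/P)$ and $z_k=f_k\otimes b$. When $\kappa\ge\max_kL_{k,m}$, let $r_k=\sqrt{\kappa-L_{k,m}}$. A bar denotes the average over $k$.

*Necessity of $\kappa\ge\kappa_m$.* Let $\gamma_k=z_k^HCz_k$, which lies in $[0,1]$ by (F3). Let $y_k\ge0$ be defined by $y_k^2=\sum_iz_k^HA_iz_k$, summed over the path streams in this beam. Testing (F2) on $z_k$ and using (4) for the targets gives

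$$
0\le y_k^2\le2\kappa\gamma_k-L_{k,m}(1+\gamma_k).
$$

Thus $\kappa\ge L_{k,m}$. Write $\gamma_k=1-2\epsilon_k$ with $\epsilon_k\in[0,1/2]$. The right side equals

$$
2\big(r_k^2-\epsilon_k(\kappa+r_k^2)\big)\le2(r_k-\epsilon_k\sqrt\kappa)^2 .
$$

Its nonnegativity also gives $r_k^2\ge\epsilon_k\kappa\ge\epsilon_k^2\kappa$. Therefore $y_k\le\sqrt2(r_k-\epsilon_k\sqrt\kappa)$.

The vectors $\mathbf e_p\otimes b$ and $z_k$ are orthonormal bases of the same space, and their mutual inner products have modulus $P^{-1/2}$. So for the path streams in the beam, (4) and Minkowski's inequality give

$$
\sqrt{2PQ_m(1-\bar\epsilon)}=\Big(\sum_ia_i^HA_ia_i\Big)^{1/2}\le\frac1{\sqrt P}\sum_ky_k\le\sqrt{2P}\,(\bar r-\bar\epsilon\sqrt\kappa).
$$

Since $\bar r\le\sqrt\kappa$, the last expression is at most $\sqrt{2P}\,\bar r(1-\bar\epsilon)$. Hence $\sqrt{Q_m}\le\bar r$.

*Sufficiency of $\kappa\ge\max_m\kappa_m$.* Take $C=I$ and $B_i=a_iw_i^H$. For a target, let $w_i=a_i$. In a beam with $Q_m>0$, put $W=\bar r^{-1}\sum_kr_kf_kf_k^H$, which has unit diagonal. For a path stream $(s,p)$ in that beam, let $w_i=W\mathbf e_p\otimes b$.

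In both cases $E_p^Hw_i=b_s$ and $(I-B_i)E_p=E_p(I-b_sb_s^H)$. So (F1) holds and $C_e=\Gamma_s=\lambda_e^2I$. Since $A_i=2w_iw_i^H$, the beam contributes

$$
2\sum_k\big(L_{k,m}+Q_mr_k^2/\bar r^2\big)z_kz_k^H\preceq2\kappa\sum_kz_kz_k^H
$$

to $\sum_iA_i$, where the path term is absent if $Q_m=0$. Different beams are orthogonal, so (F2) holds. ∎

### 4.3 Steering vector errors

**Corollary 7.** *Let each antenna apply an arbitrary fixed unknown phase, and let each $\mathcal M_e$ be the whole unit sphere. For the standard weights and equal energies, the tight-frame threshold of Corollary 5 and the threshold of Theorem 6 are unchanged. Recovery now refers to the perturbed steering vectors.*

*Proof.* The errors multiply all signatures by one unitary matrix $I_P\otimes\Theta$. For whole spheres, (F1)–(F4) are invariant under this change, so we may take $\Theta=I$. Enlarging $\mathcal M_e$ cannot increase $\rho^\star$. The feasible points constructed above have $C_e=\Gamma_s=\lambda_e^2I$, so they remain feasible. ∎

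## 5. Proof of Theorem 4

We first transfer quadratic inequalities from a free operator model to the random model. We then use this transfer to constrain every dual variable, which proves (a), and to construct a certificate, which proves (b).

For random quantities, $o(1)$ and $O(1)$ denote deterministic bounds that hold on an event of probability tending to one.

### 5.1 The free model

Let $H$ be a self-adjoint $d\times d$ random matrix. Write the Gaussian matrix with the same mean and covariance as $H^{(0)}+\sum_kg_kH^{(k)}$, with independent real standard Gaussians $g_k$. The free model is

$$
H_{\rm free}=H^{(0)}\otimes1+\sum_kH^{(k)}\otimes(\ell_k+\ell_k^*).
$$

Here the $\ell_k$ are the creation operators on the full Fock space $\mathcal F$. They satisfy $\ell_k^*\ell_{k'}=\delta_{kk'}$, and the operators $\ell_k+\ell_k^*$ form a free semicircular family [15].

**Theorem 8** ([12, Theorem 2.14]; [11, Theorem 2.1]). *Suppose that $H-\mathbb EH$ is a sum of independent centered self-adjoint matrices of norm at most $R_H$. Put $\sigma_H^2=\|\mathbb E(H-\mathbb EH)^2\|$, and let $v_H^2$ be the norm of the covariance matrix of the entries of $H$. For $t\ge0$, with probability at least $1-2d\mathrm e^{-t}$, every eigenvalue of $H$ is within*

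$$
c_0\big(\sqrt{v_H\sigma_H}\,(\log d)^{3/4}+v_Ht^{1/2}+R_H^{1/3}\sigma_H^{2/3}t^{2/3}+R_Ht\big)
$$

*of the spectrum of $H_{\rm free}$, where $c_0$ is universal. For Gaussian $H$, this holds without the terms containing $R_H$.*

The Gaussian counterpart of an entry $[T_p]_{nk}$ is $\gamma_1g_1+\gamma_2g_2$ with $|\gamma_1|^2+|\gamma_2|^2=1$. Its free counterpart is therefore $l_{pnk}+r_{pnk}^*$, where $l_{pnk}=\gamma_1\ell_1+\gamma_2\ell_2$ and $r_{pnk}=\bar\gamma_1\ell_1+\bar\gamma_2\ell_2$. Each of the families $(l_{pnk})$ and $(r_{pnk})$ consists of isometries with orthogonal ranges.

For $\varphi\in\mathbb C^M$, the matrix $X_{p,\varphi}=\operatorname{diag}(\varphi)T_p$ thus has the free model $U_{p,\varphi}+V_{p,\varphi}^*$, where

$$
U_{p,\varphi}=\sum_{n,k}\varphi_n\mathbf e_n\mathbf e_k^T\otimes l_{pnk},\qquad V_{p,\varphi}=\sum_{n,k}\bar\varphi_n\mathbf e_k\mathbf e_n^T\otimes r_{pnk}.
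$$

Direct multiplication gives, for any unit vector $u\in\mathbb C^J$,

$$
U_{p,\varphi}^*U_{p',\chi}=\delta_{pp'}\,\varphi^H\chi,\qquad V_{p,\varphi}^*V_{p,\chi}=J\operatorname{diag}(\varphi_n\bar\chi_n),\qquad \|u^HV_{p,\varphi}\|=\|\varphi\|_\infty. \tag{5}
$$

For $i=(s,p)$, let $U_i,V_i$ correspond to $\varphi=\phi(\tau_s)$. Let $\dot X_i,\dot U_i,\dot V_i$ correspond to $\varphi=\phi'(\tau_s)/\|\phi'(\tau_s)\|$. These two unit vectors are orthogonal and have entries of modulus at most $\sqrt{3/M}$. For delays at least $\Delta$ apart, the inner products of such vectors are $O(1/(M\Delta))$, by summation by parts. Hence

$$
U_i^*U_{i'}=\delta_{ii'}+o(1),\quad \dot U_i^*\dot U_{i'}=\delta_{ii'}+o(1),\quad U_i^*\dot U_{i'}=o(1),\quad V_i^*V_i=J/M. \tag{6}
$$

In the free model, an unknown such as $\Lambda$ is an operator $\mathbb C^K\to\mathbb C^M\otimes\mathcal F$ with the Hilbert–Schmidt norm. In particular, $\Lambda^*\Lambda$ is still a $K\times K$ matrix. Deterministic maps and Hermitian forms extend to this setting by tensoring with the identity.

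A *pencil* is a linear map between tuples of boundedly many matrices, each with $O(M)$ rows and at most $K$ columns, built from boundedly many terms $Z\mapsto AGA'ZB$. Here $A,A',B$ are deterministic with bounded norms, and $G$ is $I$, $X_{p,\varphi}$ or $X_{p,\varphi}^H$ with $\|\varphi\|_\infty\le\sqrt{3/M}$.

By (5), the free model of a pencil has bounded norm. A self-adjoint block matrix with deterministic diagonal blocks and a pencil off the diagonal has $d=O(M)$, $\sigma_H=O(1)$ and $v_H=O(M^{-1/2})$. For bounded entries it also has $R_H=O(M^{-1/2})$. These bounds are immediate for $X_{p,\varphi}$, and the permitted operations change them by bounded factors. Taking $t=4\log M$, Theorem 8 has error $o(1)$ with probability $1-O(M^{-3})$.

**Lemma 9 (Transfer).** *Let $\mathcal L,\mathcal L'$ be pencils, with $\mathcal L$ square and $\|\mathcal L_{\rm free}^{-1}\|=O(1)$. Let $\mathfrak q(z,x)$ be a deterministic Hermitian form of bounded norm. Suppose that $\mathfrak q(z,x)\ge-o(1)\|x\|^2$ whenever $\mathcal L_{\rm free}z=\mathcal L'_{\rm free}x$. Then, for each fixed $\epsilon>0$, with probability $1-O(M^{-3})$:*

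- *the norms of $\mathcal L$, $\mathcal L'$ and $\mathcal L^{-1}$ are bounded independently of $M$ and $\epsilon$;*
- *$\mathfrak q(z,x)\ge-\epsilon\|x\|^2$ whenever $\mathcal Lz=\mathcal L'x$.*

*Proof.* Let $S$ be deterministic, Hermitian and bounded, let $\mathcal G$ be a pencil, and fix $\eta>0$. We claim that, with probability $1-O(M^{-3})$,

$$
S+\mathcal G_{\rm free}^*\mathcal G_{\rm free}\succeq0\quad\Longrightarrow\quad S+\mathcal G^H\mathcal G\succeq-\eta I. \tag{7}
$$

For $\theta\in[\eta,\eta+\|S\|]$, consider the matrix

$$
\begin{bmatrix}S+\theta I&\mathcal G^H\\ \mathcal G&-I\end{bmatrix},
$$

whose Schur complement is $S+\theta I+\mathcal G^H\mathcal G$. Under the hypothesis of (7), its free model has a uniformly bounded inverse. Apply Theorem 8 on a sufficiently fine finite net of values of $\theta$. Since the matrix is 1-Lipschitz in $\theta$, it is invertible throughout the interval. Thus $S+\mathcal G^H\mathcal G$, which is at least $-\|S\|I$, has no eigenvalue below $-\eta$. This proves (7).

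Applying (7) with $\mathcal G=\mathcal L$ and $S$ a small negative multiple of $I$ bounds $\|\mathcal L^{-1}\|$. Theorem 8 bounds $\|\mathcal L\|$ and $\|\mathcal L'\|$.

In the free model, any $z$ is within $O(\|\mathcal L_{\rm free}z-\mathcal L'_{\rm free}x\|)$ of the solution belonging to $x$. By Young's inequality, there is a constant $k_\eta$ such that, for large $M$ and all $(z,x)$,

$$
\mathfrak q(z,x)+\eta\|x\|^2+k_\eta\|\mathcal L_{\rm free}z-\mathcal L'_{\rm free}x\|^2\ge0 .
$$

By (7), the random solutions satisfy $\mathfrak q(z,x)\ge-2\eta\|x\|^2-\eta\|z\|^2$. They also satisfy $\|z\|=O(\|x\|)$, so it remains to take $\eta$ small. ∎

### 5.2 Failure above the critical rate

For any $\Lambda$, put $F_i=X_i^H\Lambda$ and $\Pi_i=u_iu_i^H$. Define $\Phi(\Lambda)=(C,(W_i),(\Omega_i))$ by

$$
C=\rho\Lambda^H\Lambda,\qquad W_i=F_i^H\Pi_iF_i,\qquad \Omega_i=F_i^H(I-\Pi_i)F_i .
$$

Let $\mathcal C$ be the set of tuples of positive semidefinite matrices for which there exist matrices $R_i$ with

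$$
\begin{bmatrix}\Omega_i&R_i^H\\R_i&C\end{bmatrix}\succeq0,\qquad \rho\sum_i\big(W_i+\Omega_i+C-R_i-R_i^H\big)\preceq C. \tag{8}
$$

This convex cone does not depend on $M$. It is closed, because the first condition bounds $R_i$.

**Lemma 10.** *With probability tending to one, $\operatorname{dist}(\Phi(\Lambda),\mathcal C)\le o(1)\|\Lambda\|^2$ simultaneously for all $\Lambda$.*

*Proof.* Work first in the free model, with $\|\Lambda\|=1$. Put

$$
Z_i=U_i^*\Lambda,\qquad \Xi_i=V_i\Lambda,\qquad G_i=(I-\Pi_i)F_i,\qquad R_i=\Xi_i^*G_i .
$$

By (5), $\Xi_i^*\Xi_i=C+o(1)$ and $\Pi_i\Xi_i=o(1)$. The Gram matrix of $[G_i,\Xi_i]$ therefore gives the first condition of (8) up to $o(1)$.

Since $Z_i=\Pi_iF_i+G_i-\Xi_i$, we have

$$
Z_i^*Z_i=W_i+\Omega_i+C-R_i-R_i^H+o(1).
$$

By (6), $\sum_iU_iU_i^*\preceq1+o(1)$, and so $\sum_iZ_i^*Z_i\preceq\Lambda^*\Lambda+o(1)I$. This is the second condition up to $o(1)$. All these $K\times K$ matrices are bounded, so compactness shows that $\Phi(\Lambda)$ is within $o(1)$ of $\mathcal C$, uniformly in $\Lambda$.

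For any tuple $y$, the distance $\operatorname{dist}(y,\mathcal C)$ is the maximum of $-f(y)$ over the linear functionals $f$ of norm at most one that are nonnegative on $\mathcal C$. Each $f(\Phi(\Lambda))$ is a Hermitian form in $((F_i),\Lambda)$. Apply Lemma 9 to the equations $F_i=X_i^H\Lambda$, for $f$ in a finite $\epsilon$-net. The random distance is then $O(\epsilon)\|\Lambda\|^2$ for all $\Lambda$, and $\epsilon$ is arbitrary. ∎

*Proof of Theorem 4(a).* Work on the event where Lemma 10 holds, all $\|X_i\|=O(1)$, and every row of every $T_p$ has squared norm $(\rho+o(1))M$. The last property follows from Bernstein's inequality and a union bound.

Suppose that no $\delta$ works on this event for all large $M$. Then, along some sequence of dimensions and realizations, a dual optimizer $\Lambda$ has $\langle\Lambda,Y\rangle_{\mathbb R}$ asymptotic to the true cost.

Parseval's identity gives

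$$
\int_0^1F_p(\tau)^HF_p(\tau)\,d\tau=\Lambda^H\operatorname{diag}\big([T_pT_p^H]_{nn}/M\big)\Lambda=C+o(1)\|\Lambda\|^2 .
$$

Integrate (2) over $\tau$. Summing over an orthonormal basis in $\mathcal M_{\mathrm r}$ shows that $\|\Lambda\|=O(1)$. Pass to a subsequence along which $\Phi(\Lambda)$ and $w_i=F_i^Hu_i$ converge, and keep the same letters for the limits. They satisfy (8), (F3) and $W_i=w_iw_i^H$. Moreover, (2) at $\tau_s$ gives

$$
\sum_pb^HE_p^H(w_iw_i^H+\Omega_i)E_pb\le\lambda_e^2\qquad(b\in\mathcal M_e). \tag{9}
$$

In the limit, scatterer $s$ contributes the fraction $\lambda_e^{-2}\sum_p\sigma_i\operatorname{Re}(w_i^Ha_i)$ of its cost to $\langle\Lambda,Y\rangle_{\mathbb R}$. By (9) at $b_s$ and Cauchy–Schwarz, each fraction is at most one. So all of them equal one. This forces $w_i^Ha_i=\sigma_i$ and $\Omega_ia_i=0$, and then $R_ia_i=0$ by (8).

Set $B_i=I-C^+R_i$, so that (F1) holds. The first condition of (8) gives $CC^+R_i=R_i$ and $R_i^HC^+R_i\preceq\Omega_i$. Therefore

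$$
(I-B_i)^HC(I-B_i)\preceq\Omega_i,\qquad B_i^HCB_i\preceq C-R_i-R_i^H+\Omega_i .
$$

Now (9) gives (F4), and (8) gives (F2). This contradicts $\rho>\rho^\star$. ∎

### 5.3 Recovery below the critical rate

Assume $\rho<\rho^\star$. For a unit vector $b$, write $d_s(b)^2=1-|b_s^Hb|^2$.

#### 5.3.1 A strictly feasible point

**Lemma 11.** *There are $(C,w_i,B_i)$ satisfying (F1) and a constant $\delta>0$ with the following properties. The map $\Psi(S)=\rho\sum_iB_i^HSB_i$ has spectral radius less than one, $C=\rho\sum_iw_iw_i^H+\Psi(C)$, and*

$$
b^HC_eb\le\lambda_e^2-\delta,\qquad b^H\Gamma_sb\le\lambda_e^2-\delta\,d_s(b)^2 \tag{10}
$$

*for all $s$ and all $b\in\mathcal M_e$.*

*Proof.* Take $(C^0,w_i^0,B_i^0)$ feasible at a rate $\rho_1>\rho$, and let $\Pi$ project onto the range of $C^0$. Testing (F2) on $\ker C^0$ gives $w_i^0=\Pi w_i^0$ and $\Pi B_i^0=\Pi B_i^0\Pi$. Define

$$
B_i=\Pi B_i^0+\sigma_i^{-1}(I-\Pi)a_i(w_i^0)^H .
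$$

Then $B_ia_i=a_i$ and $\Pi B_i=\Pi B_i^0$, so feasibility is preserved. Also $B_i=B_i\Pi$, so $\Psi(I)$ is bounded by a multiple of $C^0$. Since $\Psi(C^0)\preceq(\rho/\rho_1)C^0$, the powers of $\Psi$ decay geometrically.

For small $t>0$, put

$$
w_i=(1-t)w_i^0+t\sigma_ia_i,\qquad C=\sum_{k\ge0}\Psi^k\Big(\rho\sum_iw_iw_i^H\Big).
$$

Condition (F1) still holds. Young's inequality gives $\rho w_iw_i^H\preceq\rho_1(1-t)^2w_i^0(w_i^0)^H+O(t^2)I$. Also $\rho_1\sum_iw_i^0(w_i^0)^H\preceq C^0-\Psi(C^0)$. Hence

$$
C\preceq(1-t)^2C^0+O(t^2)I,
$$

which proves the first inequality of (10) for small $t$.

For the second inequality, consider the vectors

$$
y^0=\big((w_i^0)^HE_pb,\ (C^0)^{1/2}(I-B_i)E_pb\big)_p,\qquad y^1=\big(\sigma_ib_s^Hb,\ 0\big)_p .
$$

They satisfy $\|y^0\|^2\le\lambda_e^2$ and $\|y^1\|^2=\lambda_e^2(1-d_s(b)^2)$. Since $(I-B_i)E_pb_s=0$, we have $\|(I-B_i)E_pb\|=O(d_s(b))$. By convexity of the squared norm,

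$$
b^H\Gamma_sb\le\|(1-t)y^0+ty^1\|^2+O(t^2)d_s(b)^2\le\lambda_e^2-\big(t\lambda_e^2-O(t^2)\big)d_s(b)^2 .
$$

Fix $t$ small enough. ∎

#### 5.3.2 Construction of the dual variable

Given row vectors $g_i,h_i\in\mathbb C^{1\times K}$, consider the following square system in $\Lambda\in\mathbb C^{M\times K}$ and $Z_i\in\mathbb C^{J\times K}$:

$$
\Lambda\Big(I-\frac JM\sum_iB_i\Big)-\sum_iX_iZ_i=\sum_i\dot X_iu_ih_i, \tag{11}
$$

$$
Z_i+(X_i^H\Lambda-Z_i)B_i=u_ig_i. \tag{12}
$$

Let $D(\theta)=M^{-1}\sum_{|n|\le N}\mathrm e^{\mathrm j2\pi n\theta}$ be the normalized Dirichlet kernel.

**Lemma 12.** *With probability tending to one, the solution map of (11)–(12) exists and has norm $O(1)$, and the following hold.*

*(a) The linear map $(g_i,h_i)_i\mapsto(u_i^HX_i^H\Lambda,\ u_i^H\dot X_i^H\Lambda)_i$ is $I+o(1)$.*

*(b) For $g_i=w_i^H$ and $h_i=0$, uniformly in $\tau$,*

$$
H_e(\tau)=C_e+\sum_{s:\,e_s=e}D(\tau-\tau_s)^2(\Gamma_s-C_e)+o(1). \tag{13}
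$$

*Proof.* The first three steps take place in the free model.

*Step 1: invertibility.* Let $\mathcal L$ be the pencil on the left of (11)–(12). Define

$$
\mathcal S_1(\Lambda,Z)=\Big(\Lambda-\sum_iV_i^*Z_i,\ (Z_i+U_i^*\Lambda B_i)_i\Big),
$$

$$
\mathcal S_2(\Lambda,Z)=\Big(\Lambda-\sum_iU_iZ_i,\ (Z_i+V_i\Lambda B_i)_i\Big).
$$

Multiplying out and using (6) gives $\mathcal L_{\rm free}=\mathcal S_1\mathcal S_2+o(1)$.

Eliminating $Z$ reduces $\mathcal S_2$ to $1+\mathcal N$, where $\mathcal N\Lambda=\sum_iU_iV_i\Lambda B_i$. By (6),

$$
(\mathcal N\Lambda)^*(\mathcal N\Lambda)=\Psi(\Lambda^*\Lambda)+o(1)\|\Lambda\|^2 .
$$

Thus $\|\mathcal N^k\|^2\le\operatorname{Tr}\Psi^k(I)+o(1)$ for fixed $k$. Choose $k$ with $\operatorname{Tr}\Psi^k(I)<1/4$. A Neumann series then bounds $\mathcal S_2^{-1}$.

Similarly, $\mathcal S_1$ reduces to the identity plus the adjoint of $\Lambda\mapsto\sum_iU_iV_i\Lambda B_i^H$. The same argument applies with the adjoint map $\Psi^*$, because $\operatorname{Tr}(\Psi^*)^k(I)=\operatorname{Tr}\Psi^k(I)$. Therefore $\|\mathcal L_{\rm free}^{-1}\|=O(1)$.

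*Step 2: the solution.* Take inputs of bounded norm. By (5) and (6), $\mathcal S_1$ maps $(\sum_i\dot U_iu_ih_i,(u_ig_i)_i)$ to the right side of (11)–(12), up to $o(1)$. Hence the solution satisfies

$$
\Lambda=\sum_iU_iZ_i+\sum_i\dot U_iu_ih_i+o(1),\qquad Z_i=u_ig_i-V_i\Lambda B_i+o(1). \tag{14}
$$

Since $u_i^HV_i$ and $u_i^H\dot V_i$ are $o(1)$, (6) and (14) give the free version of (a).

*Step 3: the profile.* Take $h_i=0$ and $g_i=\zeta w_i^H$, where $\zeta\in\mathcal F$ is any unit vector. By (5), (6) and (14),

$$
\rho\Lambda^*\Lambda=\rho\sum_iZ_i^*Z_i+o(1)=\rho\sum_iw_iw_i^H+\Psi(\rho\Lambda^*\Lambda)+o(1).
$$

Since $1-\Psi$ is invertible, $\rho\Lambda^*\Lambda=C+o(1)$ and $Z_i^*Z_i=A_i+o(1)$.

Fix $\tau$, $e$ and $p\in\mathcal P_e$. Let $s$ be the scatterer of emitter $e$ nearest to $\tau$. Put $i=(s,p)$, $\theta=\tau-\tau_s$, $\Xi_i=V_i\Lambda$ and $\Xi=V_{p,\phi(\tau)}\Lambda$. The other delays of this emitter are at least $\Delta/2$ from $\tau$, so

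$$
F_p(\tau)=D(\theta)Z_i+\Xi+o(1).
$$

By (5) and (14), $\Xi^*\Xi=C+o(1)$ and $Z_i^*\Xi=-B_i^H\Xi_i^*\Xi+o(1)$. Moreover,

$$
\Xi_i^*\Xi=\frac JM\Lambda^*\operatorname{diag}(\mathrm e^{\mathrm j2\pi n\theta})\Lambda=\rho\sum_{i',i''}D(\theta+\tau_{i'}-\tau_{i''})\,Z_{i'}^*Z_{i''}+o(1),
$$

where the sum runs over pairs of streams that use the same basis. If $i'\ne i''$, one of $\theta$ and $\theta+\tau_{i'}-\tau_{i''}$ is at least $\Delta/2$ from the integers. Hence $D(\theta)\,\Xi_i^*\Xi=D(\theta)^2C+o(1)$, and

$$
F_p(\tau)^*F_p(\tau)=C+D(\theta)^2\big(A_i-B_i^HC-CB_i\big)+o(1).
$$

Compressing by $E_p$ and summing over $p$ gives the free version of (13). The terms of (13) from the other scatterers are $o(1)$, and all errors are uniform in $\tau$.

*Step 4: transfer.* Adjoin $X_i^H\Lambda$, $\dot X_i^H\Lambda$ and $F_p(\tau)$ as further unknowns. The enlarged pencil is block triangular, so its free inverse remains bounded. For (a), apply Lemma 9 to minus the squared norm of the error.

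For (b), use the scalar input $\zeta$, and let $\bar H_e(\tau)$ be the main term of (13). Apply Lemma 9 to the forms

$$
\pm\operatorname{Tr}\big(S\,(H_e(\tau)-|\zeta|^2\bar H_e(\tau))\big),
$$

with $S$ running through a basis of the Hermitian matrices. A union bound covers $M^2$ equally spaced values of $\tau$. Since $\|T_p\|=O(\sqrt M)$ and $\|\Lambda\|=O(1)$, both $H_e$ and $\bar H_e$ have derivative $O(M)$. This extends (13) to all $\tau$. ∎

#### 5.3.3 Exact interpolation

Put

$$
\tilde w_i=\frac{\sigma_i}{\tilde\sigma_i}w_i+\frac{\tilde\sigma_i^2-\sigma_i^2}{\tilde\sigma_i}a_i=w_i+o(1),
$$

so that $\tilde w_i^Ha_i=\tilde\sigma_i$. By Lemma 12(a), some input $(g_i,h_i)=(w_i^H,0)+o(1)$ gives exactly

$$
u_i^HX_i^H\Lambda=\tilde w_i^H,\qquad u_i^H\dot X_i^H\Lambda=0. \tag{15}
$$

This changes $\Lambda$ by $o(1)$, so (13) remains valid.

Multiplying (12) on the right by $a_i$ gives $X_i^H\Lambda a_i=u_i(g_ia_i)$. This vector is parallel to $u_i$, and (15) fixes its coefficient. Thus (3) holds exactly.

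Since $\sum_p\tilde\sigma_i^2=\sum_p\sigma_i^2$, equations (3) and (15) also give

$$
H_e(\tau_s)b_s=\sum_p\tilde\sigma_iE_p^H\tilde w_i=\sum_p\sigma_iE_p^Hw_i=\Gamma_sb_s,\qquad b_s^HH_e'(\tau_s)b_s=0. \tag{16}
$$

Finally, Lemma 12(a) lets us prescribe the numbers $u_i^HX_i^H\Lambda a_i$ arbitrarily. The matrices $X_iu_ia_i^H$ are therefore linearly independent, and so are the true echoes.

#### 5.3.4 The strict bound away from the true parameters

Fix $e$, $\tau$ and $b\in\mathcal M_e$, and let $s$ be the scatterer of emitter $e$ nearest to $\tau$. Write $\tau=\tau_s+t/M$ with $|t|\le M/2$. Put $D_t=D(t/M)$ and $d=d_s(b)$, and define

$$
\mathcal E(t)=H_e(\tau_s+t/M)-(1-D_t^2)C_e-D_t^2\Gamma_s .
$$

By (13), $\mathcal E(t)=o(1)$ uniformly. By (10),

$$
b^HH_e(\tau)b\le\lambda_e^2-\delta(1-D_t^2)-\delta D_t^2d^2+b^H\mathcal E(t)b. \tag{17}
$$

If $|t|\ge1/2$, then $|D_t|\le1/(M\sin(\pi/(2M)))\le2/3$. The right side of (17) is then less than $\lambda_e^2$ for large $M$.

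On $|t|\le1/2$, we have $\mathcal E'''=O(1)$, again because $\|T_p\|=O(\sqrt M)$ and $\|\Lambda\|=O(1)$. The interpolation inequality for derivatives on an interval then gives $\mathcal E'=o(1)$ and $\mathcal E''=o(1)$ there.

By (16), $\mathcal E(0)b_s=0$ and $b_s^H\mathcal E'(0)b_s=0$. Split $b$ into a multiple of $b_s$ and an orthogonal part of norm $d$. Taylor's formula gives

$$
|b^H\mathcal E(t)b|\le o(1)\,(d^2+|t|d+t^2).
$$

On this interval $D_t\ge2/\pi$, and $1-D_t^2$ is at least a constant multiple of $t^2$. So for large $M$ and some $\delta'>0$, (17) yields

$$
b^HH_e(\tau)b\le\lambda_e^2-\delta'(t^2+d^2).
$$

Thus (2) holds, with equality only at the true parameters. Proposition 2 now proves Theorem 4(b). ∎

## 6. Numerical Example

Let $L=Q$, and let all echoes arrive from one direction. Table 2 evaluates Theorem 6; it does not report simulations. If the targets share one Doppler, then

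$$
\frac\kappa Q=\left(\frac{P^2+1}{P(P-1)+\sqrt{2P}}\right)^2 .
$$

If they fill the $P$ Doppler bins evenly, then $\kappa/Q=1+1/P$.

**Table 2.** Critical value of $M/(JQ)$, for any $N_R$.

| $P$ | 1 | 2 | 4 | 8 | 32 | $\to\infty$ |
|---|---|---|---|---|---|---|
| One target Doppler | 4 | 3.125 | 2.629 | 2.347 | 2.101 | 2 |
| Evenly spread Dopplers | 4 | 3 | 2.5 | 2.25 | 2.063 | 2 |

The value 4 corresponds to $L+Q$, and the value 2 to $\max(L,Q)$. For both scenes, the best bound from Corollary 5(a) is the second row. That dimension count therefore does not determine the threshold.

## 7. Summary and Discussion

Under (A1)–(A4), SoMAN recovers a scene at every rate below $\rho^\star$ and fails at every rate above it. In this regime the logarithms in [1] are unnecessary. On the other hand, no condition $MPN_R\ge cJ\max(L,Q)$ with an absolute constant $c$ is sufficient, because $\rho^\star\le1/2$ for every array size and pulse count. For the scenes of Theorem 6, the square-root law says exactly how targets and paths combine, with the sum and the maximum as limiting cases.

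The lower bound concerns the convex program and does not restrict other receivers. We have not treated the critical case $\rho=\rho^\star$, additive noise, delay separations of order $1/M$, or scenes and arrays that grow with $M$. Bases with dependent entries, such as those in the experiments of [1], are also outside our assumptions.
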